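# Competing with the Best Compression of a Linear or Integer Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear program (LP) or integer program (IP) that is solved many times with i.i.d. costs, and ask how well a small reformulation can be learned from $n$ samples. Ye and Bennouna (2026) preserve the optimizer set with probability $1-O(d^\star/n)$, where $d^\star$ is the dimension spanned by all reachable optimizers. We replace $d^\star$ by an arbitrary $k$ and compete with the best $k$-variable reformulation, whose failure probability $\rho_k$ may be positive. Our learner runs in polynomial time given a solver. It randomizes between two nested reformulations, uses at most $K\ge k$ variables on average, and fails with probability at most
$$
\rho_k+O\left(\frac kn\left[1+\frac{\log\big(1+(K/k-1)\sqrt{\rho_kn/k}\big)}{\log(K/k)}\right]\right).
$$
We prove a matching lower bound for all $K\ge k$, all $n\ge k$ and every failure level. If a single reformulation is required, exhaustive search attains the same rate when $K\ge2k$. When $K<2k$, the optimal excess for a single reformulation has order $\sqrt{\rho_k\lfloor k/(K-k+1)\rfloor/n}$ for large $n$.

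## 1 Introduction

A routing or scheduling system may solve one optimization model thousands of times, changing only the objective. Past instances can then be used to remove variables from future ones. We study this for
$$
\min_{x\in\mathcal X}c^\top x, \tag{1}
$$
where $\mathcal X\subseteq\mathbb R^d$ is a polytope or the set of its integer points, and $c$ has an unknown distribution $P$.

Ye and Bennouna (2026) restrict (1) to the affine hull of an anchor and the training optimizers. Their main theorem shows that this restriction loses an optimizer with probability $O(d^\star/n)$, where $d^\star$ is the dimension of the set of optimizers reachable from a cost region supporting $P$. Rare costs can force $d^\star=d$. They therefore also allow the learner to discard costs outside a convex region fitted on pilot data, and they replace $d^\star$ by the dimension associated with that region.

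Neither result compares the learned reformulation with the best one of a given size. The gap can be as large as $d$ variables against one, whichever convex region is used (Example 2). This leads to the following question.

> If some unknown $k$-variable reformulation preserves the optimizer set with probability $1-\rho_k$, how close to $1-\rho_k$ can a learner get with $n$ samples and $K$ variables?

There are two obstacles. Once $\rho_k>0$, the learner must decide which training costs to give up, and standard bounds on the excess failure probability degrade from $1/n$ to $1/\sqrt n$. Moreover, choosing these costs optimally contains the Minimum $p$-Union problem. We show that a slightly larger budget removes the first obstacle, and that randomizing between two reformulations removes the second.

### 1.1 Our contributions

1. **A fast rate against the best reformulation, in polynomial time.** For every $P$ and $k$, a learner with $2k$ variables on average has failure probability at most
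$$
\rho_k+\frac1n\Big(13k+1.4\,k\log_2\max\{1,\rho_kn/k\}+4\log\frac2\delta\Big)
$$
with confidence $1-\delta$. The coefficient of $\rho_k$ is one, and $d$ does not appear. The case $k=d^\star$ recovers the bound of Ye and Bennouna. Theorem 5 covers every budget $K\ge k$.

2. **The minimax rate for every budget.** The bound of Theorem 5 is optimal in expectation up to a universal constant, logarithms included (Theorem 7).

3. **A sharp threshold for a single reformulation.** Without randomization, a rate $\widetilde O(k/n)$ is possible exactly when $K\ge2k$. Below this threshold we determine the minimax rate for large $n$, including its dependence on $k$ and $K$ (Theorems 6 and 7).

### 1.2 Related work

**Decision-relevant subspaces.** Bennouna et al. (2025) identify the span of differences of reachable optimizers as the information needed to solve an LP. Ye, Amin and Ozdaglar (2026) learn it from samples under nondegeneracy. Ye and Bennouna (2026), the closest work, remove that assumption and turn the subspace into a reformulation. We use their model and their containment test. When $\rho_k=0$, sharp tail bounds for learners of this type belong to scenario theory (Campi and Garatti, 2008; Calafiore, 2026), and we claim no novelty for the constants in that case.

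**Trading size for coverage.** Gollapudi et al. (2026) study the analogous problem for subgraphs, which corresponds to coordinate subspaces. Using parametric minimum cuts, they lose a factor $1+\kappa$ in uncovered mass and $1+1/\kappa$ in size. The optimization step in our Algorithm 1 is the submodular version of this classical parametric method (Fujishige, 2009; Nagano et al., 2011). Our contribution is its statistical analysis. Hardt and Moitra (2013) study the complexity of finding a subspace that contains many points.

**Fast agnostic rates.** Combining two hypotheses to obtain a fast rate is the idea behind Audibert's (2007) star algorithm. Bousquet and Zhivotovskiy (2021) use it for classification with abstention, and Algorithm 2 follows the same idea with sums of subspaces. Mathiasen, Qian and Zhivotovskiy (2026) obtain the optimal first-order agnostic rate for VC classes, with a predictor that need not belong to the class and so need not define a reformulation.

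Our proofs draw on offset symmetrization (Liang et al., 2015), on counting arguments for discarded constraints (Campi and Garatti, 2011), and on sampling proofs of packing bounds (Haussler, 1995; Dutta et al., 2016). A logarithm similar to ours appears under bounded label noise (Massart and Nédélec, 2006).

## 2 Preliminaries

Fix an anchor $x_0\in\mathcal X$ independently of the training costs $c_1,\dots,c_n\sim P$. Let $\mathcal X^\star(c)$ be the optimizer set of (1), and put
$$
F(c):=\operatorname{span}\{x-x_0:x\in\mathcal X^\star(c)\}.
$$
A subspace $V$ defines the *slice* $\mathcal X\cap(x_0+V)$, which is a reformulation with $\dim V$ variables. Its optimizer set at $c$ equals $\mathcal X^\star(c)$ exactly when $F(c)\subseteq V$. We then say that $V$ *covers* $c$. Fixing the anchor costs at most one variable, since every $k$-dimensional affine space lies in one of dimension at most $k+1$ through $x_0$.

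Write $[V]$ for the set of costs covered by $V$, and define
$$
R(V):=1-P([V]),\quad I(V):=\{i:c_i\in[V]\},\quad N(V):=|I(V)|,\quad F_I:=\sum_{i\in I}F(c_i).
$$
The map $F$ takes finitely many values, so all extrema over subspaces below are attained and measurable.

A *mixture* is a finitely supported distribution over subspaces. It is used by drawing one subspace for each new instance, independently of the cost. We extend $\dim$, $R$ and $N$ to mixtures by averaging. The benchmarks are
$$
\rho_k:=\min_{\text{subspaces }W:\ \dim W\le k}R(W),\qquad
\bar\rho_k:=\min_{\text{mixtures }W:\ \dim W\le k}R(W)\ \le\ \rho_k .
$$
The result we improve reads as follows in this notation.

**Theorem 1** (Ye and Bennouna, 2026, Theorem 5 and its IP counterpart). *Suppose $P$ is supported on $\mathcal C$ and $x_0$ is optimal for some cost in $\mathcal C$. Let $d^\star:=\dim\sum_{c\in\mathcal C}F(c)$. Then $\dim F_{[n]}\le d^\star$, and with probability at least $1-\delta$,*
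$$
R(F_{[n]})\le\frac4n\Big(6d^\star+\log\frac e\delta\Big).
$$

Throughout, $K\ge k\ge1$ are integers, $\rho\in[0,1]$, $\delta\in(0,1)$, and $C$ denotes a universal constant that may change from line to line. We write $\log_+x:=\log\max\{1,x\}$ and
$$
T:=\frac{\rho n}k,\qquad
\psi(\Lambda,T):=\frac{\log\big(1+(\Lambda-1)\sqrt T\big)}{\log\Lambda}\ \ (\Lambda>1),\qquad
\psi(1,T):=\sqrt T .
$$

## 3 LP and IP Compression Against the Best Reformulation

Proofs for this section are in Appendix A.

### 3.1 A certificate from sample counts

We begin by showing that filtering costs through a convex region can miss the best compression entirely.

**Example 2** (No convex region helps). Let $\mathcal X=[0,1]^d$, $x_0=0$ and $0<\rho<1/3$. Let $c$ equal $\mathbf 1$, $-\mathbf 1$ and $0$ with probabilities $(1-\rho)/2$, $(1-\rho)/2$ and $\rho$. A convex set of mass at least $1-\rho$ contains $\pm\mathbf 1$, and hence contains $0$. Since $F(0)=\mathbb R^d$, the span of the retained optimizers is $\mathbb R^d$ as soon as $0$ is sampled. Yet the line through $\mathbf 1$ fails with probability at most $\rho$.

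We instead compare two subspaces through the training costs on which they differ. Define
$$
a(V,W):=|I(W)\setminus I(V)|,\qquad b(V,W):=|I(V)\setminus I(W)|.
$$
These count the costs lost and gained by using $V$ in place of $W$. For mixtures, we average over independent draws.

**Definition 3** (Dominance). Let $\Lambda\ge1$, and let $W$ be a mixture with $\dim W\le k$. A mixture $V$ is *$\Lambda$-dominant over $W$* if
$$
\dim V\le\Lambda k\qquad\text{and}\qquad b(V,W)\ge\Lambda\,a(V,W).
$$

The surplus of gained costs over lost costs absorbs the sampling error.

**Proposition 4** (Dominance certificate). *Fix $\Lambda\ge1$ and a mixture $W$ with $\dim W\le k$ and $R(W)\le\rho$. With probability at least $1-\delta$, every mixture $V$ that is $\Lambda$-dominant over $W$ satisfies*
$$
R(V)-R(W)\le C\,\frac{k+\log(1/\delta)}n\,\big(1+\psi(\Lambda,T)\big). \tag{2}
$$
*If $\Lambda\ge2$, the same statement holds with*
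$$
R(V)-R(W)\le\frac1n\Big(13k+1.4\,k\,\frac{\log_+T}{\log\Lambda}+4\log\frac2\delta\Big). \tag{3}
$$

### 3.2 Learning a compression in polynomial time

Algorithm 1 maximizes $N(V)$ over all mixtures with $\dim V\le K$. An exchange argument shows that its output is dominant over every $W$ with $\dim W\le k$. The algorithm uses neither $k$ nor $\rho$.

> **Algorithm 1: Learning a two-slice compression**
>
> **Input:** training costs and a budget $K$.
>
> 1. Compute bases of $F(c_1),\dots,F(c_n)$.
> 2. Sort the distinct fractions $p/q$ with $0\le p\le n$ and $1\le q\le d$ as $0=\lambda_0<\dots<\lambda_m=n$. Put $\lambda_{m+1}=n+1$.
> 3. For $t=0,\dots,m$, find $I_t\subseteq[n]$ maximizing $|I|-\frac12(\lambda_t+\lambda_{t+1})\dim F_I$.
> 4. Take the least $t$ with $\dim F_{I_t}\le K$.
> 5. If $t=0$, return $F_{I_0}$. Otherwise, return the mixture of $F_{I_{t-1}}$ and $F_{I_t}$ with mean dimension $K$.

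**Theorem 5** (Oracle inequality and tractability). *Algorithm 1 makes $O(nd^2)$ calls to an LP or IP solver and otherwise runs in polynomial time. Its output $\widehat V$ is a mixture of at most two nested subspaces of $F_{[n]}$, with $\dim\widehat V\le K$. It equals $F_{[n]}$ whenever $\dim F_{[n]}\le K$.*

*For every $P$, every $k\le K$ and every $\rho\ge\bar\rho_k$, with probability at least $1-\delta$,*
$$
R(\widehat V)\le\bar\rho_k+C\,\frac{k+\log(1/\delta)}n\,\big(1+\psi(K/k,T)\big). \tag{4}
$$
*If $K\ge2k$, then with probability at least $1-\delta$,*
$$
R(\widehat V)\le\bar\rho_k+\frac1n\Big(13k+1.4\,k\,\frac{\log_+T}{\log(K/k)}+4\log\frac2\delta\Big). \tag{5}
$$

Integrating (4) over $\delta$ bounds the expected excess by $C\Psi$, where
$$
\Psi:=\frac kn\big(1+\psi(K/k,T)\big).
$$
The main regimes are as follows.

| Budget | Order of $\Psi$ |
|---|---|
| $K=k$ | $k/n+\sqrt{\rho k/n}$ |
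| $K=(1+\gamma)k$ with $T^{-1/2}\le\gamma\le1$ | $\frac k{\gamma n}\log(e+\gamma^2T)$ |
| $K\ge2k$ | $\frac kn\big(1+\log_+T/\log(K/k)\big)$ |
| $K\ge k\max\{1,\sqrt T\}$ | $k/n$ |

**Comparison with the earlier guarantees.** In the setting of Theorem 1 with $d^\star\ge1$, take $k=d^\star$, $K=2d^\star$ and $\rho=0$. Then $\widehat V=F_{[n]}$, and (5) gives $(13d^\star+4\log(2/\delta))/n$. This implies Theorem 1. The new content is the case $k<d^\star$.

If a region of mass $1-\rho$ with $k$ decision-relevant directions is supplied, Theorem 7 of Ye and Bennouna needs neither extra variables nor a logarithm. Our bound holds when the region is unknown, and Section 3.4 shows that the additional cost is then unavoidable.

**Meeting a prescribed failure probability.** Suppose a target $\alpha$ and $n'$ validation costs are given, and let $\xi=\sqrt{\log(2d/\delta)/(2n')}$. Run Algorithm 1 for $K=1,\dots,d$. Keep the first output whose validation failure rate is at most $\alpha-\xi$, or keep the original problem if there is none.

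By Hoeffding's inequality, all $d$ validation estimates are accurate to within $\xi$ with confidence $1-\delta$, and then the target is met. For any fixed $k$ such that the right side of (5) at $K=2k$ is at most $\alpha-2\xi$, the mean dimension is at most $2k$ with confidence $1-2\delta$.

### 3.3 Learning a single slice

Theorem 5 controls the average number of variables. To control it on every instance, we spend the budget in installments of $k$.

> **Algorithm 2: Learning a one-slice compression**
>
> **Input:** training costs and integers $k\le K$.
>
> 1. Set $V_0=\{0\}$.
> 2. For $t=1,\dots,\lceil K/k\rceil$, let $V_t$ maximize $N(V)$ over subspaces $V\supseteq V_{t-1}$ with
> $$\dim V\le\dim V_{t-1}+\min\{k,\,K-(t-1)k\}.$$
> 3. Return the last subspace $\widehat V$.

**Theorem 6** (Single-slice guarantee). *Algorithm 2 returns a subspace with $\dim\widehat V\le K$. Suppose $\rho_k\le\rho$.*

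*(a) If $K\ge2k$, then with probability at least $1-\delta$, the excess $R(\widehat V)-\rho_k$ is at most the right side of (3) with $\Lambda=\lfloor K/k\rfloor$. In particular, $\mathbb ER(\widehat V)-\rho_k\le C\Psi$.*

*(b) If $K<2k$ and $\rho>0$, there is $n_0$, depending only on $k$ and $\rho$, such that for $n\ge n_0$,*
$$
\mathbb ER(\widehat V)-\rho_k\le C\sqrt{\frac{\rho h}n},\qquad h:=\Big\lfloor\frac k{K-k+1}\Big\rfloor .
$$

**The computational tradeoff.** Each round only needs to examine the subspaces $V_{t-1}+F_I$ with $|I|\le k$. There are at most $(en/k)^k$ of them when $n\ge k$, so Algorithm 2 is polynomial for fixed $k$.

A running time polynomial in $k$ appears unlikely. In Minimum $p$-Union, one chooses $p$ of the sets $S_1,\dots,S_m\subseteq[d]$ so that their union is smallest. On the unit cube, take $P$ uniform on the costs $\mathbf 1-\mathbf 1_{S_j}$. If $k$ is the optimal union size, a subspace of dimension at most $2k$ with excess below $1/m$ gives a 2-approximation. Polynomial factors are conjectured to be necessary for this problem (Chlamtáč et al., 2017).

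### 3.4 Matching lower bounds

**Theorem 7** (Minimax lower bounds). *Let $n\ge k$, $K\ge k$ and $\rho\in[0,1]$. Each statement below holds for a suitable $d$, with $x_0=0$, for both $\mathcal X=[0,1]^d$ and $\mathcal X=\{0,1\}^d$.*

*(a) For every learner that returns a mixture with $\dim\widehat V\le K$, there is $P$ with $\rho_k\le\rho$ and*
$$\mathbb ER(\widehat V)-\rho_k\ge\Psi/C.$$

*(b) If $K<2k$, then for every learner that returns a subspace with $\dim\widehat V\le K$, there is $P$ with $\rho_k\le\rho$ and*
$$\mathbb ER(\widehat V)-\rho_k\ge\sqrt{\rho h/n}\,/\,C.$$

The learners here may be randomized and computationally unbounded. Thus $\Psi$ is the minimax rate for mixtures against either benchmark, and for single slices when $K\ge2k$. The threshold $K=2k$ is the point at which $h$ becomes zero.

## 4 Conclusion

Fast rates for LP and IP compression do not require a low-dimensional optimizer set or a good cost region known in advance. A polynomial-time learner competes with the best $k$-variable reformulation at the minimax rate for every average budget. For a single reformulation, $2k$ variables are necessary and sufficient for a fast rate. We have not determined the single-slice rate for $k<K<2k$ at small sample sizes.

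## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS, 2007.
- O. Bennouna, A. Bennouna, S. Amin, A. Ozdaglar. What data enables optimal decisions? An exact characterization for linear optimization. NeurIPS, 2025.
- O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- G. C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.
- M. C. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.*, 2008.
- M. C. Campi, S. Garatti. A sampling-and-discarding approach to chance-constrained optimization. *J. Optim. Theory Appl.*, 2011.
- E. Chlamtáč, M. Dinitz, Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. SODA, 2017.
- K. Dutta, E. Ezra, A. Ghosh. Two proofs for shallow packings. *Discrete Comput. Geom.*, 2016.
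- S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, 2009.
- S. Gollapudi, K. Kollias, K. Munagala, A. Vijayaraghavan. Compact conformal subgraphs. arXiv:2602.07530, 2026.
- M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.
- M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
- P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.
- M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
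- K. Nagano, Y. Kawahara, K. Aihara. Size-constrained submodular minimization through minimum norm base. ICML, 2011.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Ye, S. Amin, A. Ozdaglar. Learning decision-sufficient representations for linear optimization. arXiv:2603.18551, 2026.
- Y. Ye, O. Bennouna. Solving linear and integer programs faster using data. arXiv:2605.25635, 2026.

## Appendix A: Deferred proofs

### A.1 Proofs for Subsection 3.1

The population counterparts of $a$ and $b$ are
$$
\ell(V,W):=nP([W]\setminus[V]),\qquad g(V,W):=nP([V]\setminus[W]),
$$
so that $n(R(V)-R(W))=\ell-g$. In the lemmas below, $W$ is a fixed subspace, maxima range over all subspaces $V$, and we omit the arguments $(V,W)$.

**Lemma 8** (Lost mass).
$$
\mathbb E\exp\Big(\max_V\{0.39\,\ell-0.54\,a\}-4\dim W\Big)\le1 .
$$

*Proof.* Scan the costs in order while maintaining a subspace $S$, initially $\{0\}$. Call $c_i$ *new* if $c_i\in[W]\setminus[S]$. At each new cost, toss an independent coin. With probability $q=e^{-7/2}$, accept the cost and replace $S$ by $S+F(c_i)$. Otherwise reject it.

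Let $p_i$ be the value of $P([W]\setminus[S])$ just before step $i$, and let $Q$ be the total number of new costs. Given the past, the expectation of $\exp(-\frac12\mathbf 1\{c_i\text{ is new}\})$ is $1-(1-e^{-1/2})p_i\le e^{-0.39p_i}$. Hence
$$
Z:=\exp\Big(0.39\sum_ip_i-Q/2\Big)\qquad\text{satisfies}\qquad\mathbb EZ\le1.
$$

Now fix the sample and $V$. Consider the run that accepts a new cost exactly when $V$ covers it. In this run $S\subseteq V\cap W$ throughout. It therefore has $j\le\dim W$ acceptances, exactly $a$ rejections, and $p_i\ge\ell/n$ for all $i$. Its conditional probability is $q^j(1-q)^a\ge e^{-3.5j-0.04a}$. Thus
$$
\mathbb E[Z\mid c_1,\dots,c_n]\ge\exp(0.39\,\ell-0.54\,a-4\dim W).
$$
Maximize over $V$ and take expectations. ∎

**Lemma 9** (Gained mass). *For $t>0$ and $z\in(0,1]$,*
$$
\mathbb E\exp\Big(\max_V\big\{tb-(e^t-1)g-(t+\log(1/z))\dim V\big\}-znR(W)\Big)\le1 .
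$$

*Proof.* Define
$$
Z:=\sum_{I\subseteq[n]}z^{|I|}\,\mathbf 1\{I\cap I(W)=\emptyset\}\,
\exp\Big(t\big(b(F_I,W)-|I|\big)-(e^t-1)g(F_I,W)\Big).
$$
Condition on $(c_i)_{i\in I}$, with all these costs outside $[W]$. Then $b(F_I,W)-|I|$ is binomial with parameters $n-|I|$ and $g(F_I,W)/n$. So the exponential has conditional mean at most one, and
$$\mathbb EZ\le\sum_I(zR(W))^{|I|}\le e^{znR(W)}.$$

Given $V$, choose a minimal $I\subseteq I(V)\setminus I(W)$ with $F_I=F_{I(V)\setminus I(W)}$. Then $F_I\subseteq V$ and $|I|\le\dim V$. Moreover, $b(F_I,W)=b(V,W)$ and $g(F_I,W)\le g(V,W)$. The term of $Z$ indexed by $I$ is therefore at least the exponential of the expression in braces. ∎

These two lemmas suffice for $\Lambda\ge2$. The sharp rate near $\Lambda=1$ also requires chaining.

A set family has *height at most $j$* if each of its strictly increasing chains has at most $j+1$ members. The family $\{I(V):\dim V\le j\}$ is closed under intersection. It has height at most $j$, because $\dim F_I$ strictly increases along its chains.

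**Lemma 10** (Covering). *Let $\mathcal A$ be an intersection-closed family of subsets of $[n]$ with height at most $j$, where $j\ge1$. For $0<u\le r$, the members of $\mathcal A$ that omit at most $r$ indices can be covered by $(180r/u)^j$ Hamming balls of radius $u$.*

*Proof.* Let $\mathcal P$ be a maximal family of such members with pairwise distances greater than $u$. It suffices to bound $|\mathcal P|$. For a subset $B$ of some member, let $\operatorname{cl}(B)$ be the smallest member containing $B$. Form $J\subseteq[n]$ by including each index independently with probability $p=\min\{1,8j/u\}$.

Fix $A\in\mathcal P$ and start with $S=\operatorname{cl}(\emptyset)$. While $A\setminus S$ contains an unexamined index $i$, reveal whether $i\in J$, and if so replace $S$ by $\operatorname{cl}(S\cup\{i\})$. There are at most $j$ replacements, so the expected number of examined indices is at most $j/p$. Every index of $A\setminus\operatorname{cl}(A\cap J)$ is examined, and this set is empty if $p=1$. By Markov's inequality, each of the conditions
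$$
|A\setminus\operatorname{cl}(A\cap J)|\le u/2,\qquad|J\setminus A|\le4pr
$$
fails with probability at most $1/4$.

Fix $J$ for which at least half of $\mathcal P$ satisfies both conditions. The first condition forces these members to have distinct traces on $J$.

To count the traces, scan $J$ in order while maintaining the closure of the accepted indices. An index inside the current closure belongs to $A$. Any other index is accepted if it belongs to $A$ and rejected otherwise. There are at most $j$ acceptances and at most $4pr\le32jr/u$ rejections. The positions of the acceptances among these decisions determine the trace. Hence
$$
|\mathcal P|\le2\big(e(1+32r/u)\big)^j\le(180r/u)^j.\qquad∎
$$

We use Dudley's inequality in the following form (Vershynin, 2018, Theorems 8.1.3 and 8.1.6). Let $\sigma$ be a vector of independent uniform signs. Let $A\subset\mathbb R^n$ be finite, with Euclidean covering numbers $\operatorname{cov}(v)$, and put $\mathcal J=\int_0^\infty\sqrt{\log\operatorname{cov}(v)}\,dv$. Then, for $y\ge0$,
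$$
\mathbb E\max_{x\in A}\langle\sigma,x\rangle\le C\mathcal J,\qquad
\mathbb P\Big[\max_{x,x'\in A}\langle\sigma,x-x'\rangle>C\big(\mathcal J+\sqrt y\operatorname{diam}A\big)\Big]\le2e^{-y}. \tag{6}
$$

**Lemma 11** (Offset deviation). *For $\theta,z\in(0,1]$, put*
$$
B_V:=(\ell-g)-(a-b)-\theta(\ell+g+a+b),\qquad j_V:=1+\dim V+\dim W.
$$
*Then*
$$
\mathbb E\exp\Big(\max_V\big\{\theta B_V/C-j_V\log(e/z)\big\}-z\theta^2nR(W)\Big)\le3 .
$$

*Proof.* Let $f_V=\mathbf 1_{[W]}-\mathbf 1_{[V]}$, let $D_V=\sum_i|f_V(c_i)|=a+b$, and let $M=n-N(W)$.

*(i) Chaining on a fixed sample.* Fix $x\ge0$. For integers $j>\dim W$ and $t\ge0$, put $u=2^tj/\theta^2$. Consider the vectors $(f_V(c_i))_i$ with $\dim V\le j$ and $D_V\le u$. They include the zero vector and have norm at most $\sqrt u$. Their squared distances are the Hamming distances between the sets $I(V)$, each of which omits at most $M+u$ indices.

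Lemma 10 gives $\operatorname{cov}(v)\le(180(M+u)/v^2)^j$ for $v\le\sqrt u$. Hence $\mathcal J\le C\sqrt{ju\log(e+M/u)}$. By (6) and the AM–GM inequality, with probability at least $1-2e^{-x-j-t}$ all these vectors satisfy
$$
\sum_i\sigma_if_V(c_i)\le\frac{\theta u}4+\frac C\theta\big(j\log(e+\theta^2M/j)+x+t\big).
$$
The failure probabilities sum over $j$ and $t$ to at most $2e^{-x}$.

Given $V$, take $j=j_V$ and the least $t$ with $D_V\le u$. Then $\theta u/2\le\theta D_V+j/\theta$. Also, $Ct-\theta^2u/4\le Ct-2^t/4$ is bounded above. Thus, for a universal $C_1$, with probability at least $1-2e^{-x}$ every $V$ satisfies
$$
\frac\theta{C_1}\Big(\sum_i\sigma_if_V(c_i)-\theta D_V\Big)
\le j_V\log(e+\theta^2M/j_V)+x
\le j_V\log(e/z)+z\theta^2M+x .
$$
The last step uses $\log(e+y)\le\log(e/z)+zy$ for $y\ge0$.

*(ii) Exponential moment.* Define
$$
Y:=\max_V\Big\{\frac\theta{C_1}\Big(\sum_i\sigma_if_V(c_i)-\theta D_V\Big)-j_V\log(e/z)\Big\}.
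$$
Integrating the tail bound from (i) gives $\mathbb E_\sigma e^{Y/2}\le3e^{z\theta^2M/2}$. Now $M$ is binomial with mean $nR(W)$, and $e^{y/2}-1\le y$ on $[0,1]$. Therefore $\mathbb Ee^{Y/2}\le3e^{z\theta^2nR(W)}$.

*(iii) Symmetrization.* Let $c'_1,\dots,c'_n$ be an independent sample. Then $B_V$ is the expectation over this sample of
$$
\sum_i\big(f_V(c'_i)-f_V(c_i)\big)-\theta\sum_i\big(|f_V(c'_i)|+|f_V(c_i)|\big).
$$
Swapping $c_i$ and $c_i'$ changes the sign of the $i$th term of the first sum and leaves the second sum unchanged. Jensen's inequality, random swaps and the Cauchy–Schwarz inequality give
$$
\mathbb E\exp\Big(\tfrac14\max_V\{\theta B_V/C_1-2j_V\log(e/z)\}\Big)\le\mathbb Ee^{(Y'+Y'')/4}\le\mathbb Ee^{Y/2},
$$
where $Y'$ and $Y''$ are each distributed as $Y$. The lemma follows with $C=4C_1$. ∎

**Proof of Proposition 4.** Lemmas 8, 9 and 11 each have the form $\mathbb Ee^{Z_W}\le A$. By convexity, the same bound holds when $Z_W$ is averaged over a fixed mixture $W$. By Markov's inequality, this average is at most $\log(A/\delta')$ with probability at least $1-\delta'$. On that event, the corresponding averaged inequality holds for all mixtures $V$ at once. Below, $V$ is any $\Lambda$-dominant mixture.

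*(i) The case $\Lambda\ge2$.* Put $L=\log(2/\delta)$. Apply Lemma 8, and apply Lemma 9 with $t=\log\Lambda$ and $z=1/\max\{1,T\}$, so that $znR(W)\le k$. With probability at least $1-\delta$,
$$
0.39\,\ell\le0.54\,a+4k+L
$$
and
$$
(\Lambda\log\Lambda)\,a\le(\log\Lambda)\,b\le(\Lambda-1)g+\Lambda k(\log\Lambda+\log_+T)+k+L.
$$
Since $0.54/0.39<2\log2$, the first inequality gives
$$\ell\le(2\log2)\,a+10.3k+2.6L.$$
Both $(\Lambda-1)/(\Lambda\log\Lambda)$ and $1/(\Lambda\log\Lambda)$ decrease in $\Lambda$ and equal $1/(2\log2)$ at $\Lambda=2$. So the second inequality gives
$$
(2\log2)\,a\le g+1.4\,k\Big(1+\frac{\log_+T}{\log\Lambda}\Big)+k+L .
$$
Adding the last two displays proves (3). Since $\log_+T\le2\log(1+(\Lambda-1)\sqrt T)$, (2) follows.

*(ii) The case $\Lambda=1+\gamma$ with $0\le\gamma<1$.* Put $\kappa=k+\log(1/\delta)$. Fix $\theta\in(0,1]$ and set $z=1/(1+\theta^2T)$, so that $z\theta^2nR(W)\le k$. With probability at least $1-\delta$,
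$$
\ell\le1.4\,a+C\kappa,\qquad
B_V\le\frac{C\kappa}\theta\log(e+\theta^2T),\qquad
a\le b\le2kT+C\kappa .
$$
The first two bounds come from Lemmas 8 and 11. The third uses $b\le n-N(W)$ and $\mathbb E\exp(n-N(W)-2nR(W))\le1$.

By the definition of $B_V$ and the inequality $b\ge(1+\gamma)a$,
$$
\begin{aligned}
(1+\theta)(\ell-g)&=B_V+2\theta\ell+(1+\theta)a-(1-\theta)b\\
&\le(6\theta-\gamma)\,a+\frac{C\kappa}\theta\log(e+\theta^2T).
\end{aligned}
$$

If $\gamma\sqrt T\ge6$, take $\theta=\gamma/6$. Then $\ell-g\le C\kappa\log(1+\gamma\sqrt T)/\gamma\le C\kappa\,\psi(\Lambda,T)$.

Otherwise take $\theta=1/(1+\sqrt T)$, which gives $\ell-g\le C\kappa(1+\sqrt T)$. In this case $\psi(\Lambda,T)\ge\sqrt T/7$, because $\log(1+y)\ge y/7$ on $[0,6]$. This proves (2). ∎

### A.2 Proofs for Subsection 3.2

**Proof of Theorem 5.**

*(i) Tractability.* We compute $F(c_i)$ with the containment test of Ye and Bennouna (2026). Given a subspace $S\subseteq F(c_i)$, maximize and minimize $w^\top(x-x_0)$ over $\mathcal X^\star(c_i)$ for each $w$ in a basis of $S^\perp$. If all values vanish, then $S=F(c_i)$. Otherwise an optimizer supplies a new direction. This takes $O(d^2)$ solver calls per cost.

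The function $r(I)=\dim F_I$ is submodular and is evaluated by Gaussian elimination. Step 3 consists of $O(nd)$ minimizations of submodular functions $\lambda r(I)-|I|$. Each takes polynomial time (Grötschel et al., 1981).

*(ii) Empirical optimality.* The multiplier used for $I_0$ is below $1/d$, so $I_0=[n]$. The multiplier used for $I_m$ exceeds $n$, so $r(I_m)=0$. Hence step 4 is well defined. If $\dim F_{[n]}\le K$, the output is $F_{[n]}$, which covers every training cost.

Otherwise $t\ge1$. Two distinct functions of the form $\lambda\mapsto|I|-\lambda r(I)$ can cross at a positive point only if that point is one of the listed fractions. So $I_{t-1}$ and $I_t$ are both maximizers at $\lambda_t$. Call the maximum value $\Phi$.

Every subspace $V$ satisfies $N(V)-\lambda_t\dim V\le|I(V)|-\lambda_tr(I(V))\le\Phi$. Thus every mixture with $\dim V\le K$ has $N(V)\le\Phi+\lambda_tK$. The output attains this value.

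*(iii) Nesting.* Let $\lambda'<\lambda''$ be the multipliers used for $I'=I_{t-1}$ and $I''=I_t$. Optimality of these sets and submodularity give
$$
\frac{|I''\setminus I'|}{\lambda'}\le r(I'\cup I'')-r(I')\le r(I'')-r(I'\cap I'')\le\frac{|I''\setminus I'|}{\lambda''}.
$$
Hence $I''\subseteq I'$.

*(iv) Dominance.* Let $W$ attain $\bar\rho_k$, and put $\Lambda=K/k$. Define a mixture $V'$ by drawing independently from $W$ and $\widehat V$. With probability $1/\Lambda$, use the draw from $W$. Otherwise use the sum of the two draws. Then
$$\dim V'\le k+(1-1/\Lambda)K=K.$$
Write $a=a(\widehat V,W)$ and $b=b(\widehat V,W)$. By (ii),
$$
N(W)-a+b=N(\widehat V)\ge N(V')\ge N(W)+(1-1/\Lambda)\,b .
$$
This gives $b\ge\Lambda a$, so Proposition 4 yields (4) and (5). ∎

### A.3 Proofs for Subsection 3.3

The dimension increments allowed in Algorithm 2 sum to $K$, so $\dim\widehat V\le K$. Let $W$ be a subspace attaining $\rho_k$.

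**Proof of Theorem 6(a).** Let $\Lambda=\lfloor K/k\rfloor$, $a=a(V_\Lambda,W)$ and $b=b(V_\Lambda,W)$. The first round gives $N(V_1)\ge N(W)$. For $2\le t\le\Lambda$, the subspace $V_{t-1}+W$ is a candidate in round $t$. Therefore
$$
N(V_t)-N(V_{t-1})\ge a(V_{t-1},W)\ge a .
$$
Summing gives $b-a=N(V_\Lambda)-N(W)\ge(\Lambda-1)a$. So $V_\Lambda$ is $\Lambda$-dominant over $W$.

Now apply (3) and use $\widehat V\supseteq V_\Lambda$. The bound in expectation follows by integration, since $\Lambda^2\ge K/k$. ∎

**Proof of Theorem 6(b).** Put $s=K-k$, $\eta=n^{-1/3}$, $\varepsilon=\rho/(6k^2)$ and $\widehat R=1-N/n$. Let $\mathcal G$ be the deterministic family of subspaces $V$ such that

- $\dim V\le k$ and $R(V)\le\rho_k+\eta$;
- $R(V')\ge R(V)-\eta$ whenever $V'\supseteq V$ and $\dim V'\le\dim V+s$.

We show that only members of $\mathcal G$ can cause excess risk, and that at large scales $\mathcal G$ behaves like a family of height $h$.

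*(i) A good event.* The class $\{[V]:\dim V\le j\}$ has VC dimension at most $j$. Indeed, in a shattered set no $F(c)$ lies in the sum of the others, while all of them lie in one subspace of dimension at most $j$.

Let $\mathcal N\subseteq\mathcal G$ be a maximal $\varepsilon$-separated family for the distance $P([V]\triangle[V'])$. Haussler's bound $e(k+1)(2e/\varepsilon)^k$ on packing numbers shows that $|\mathcal N|$ is bounded in terms of $k$ and $\rho$. The sets $[V]$ with $V\in\mathcal N$ divide cost space into at most $2^{|\mathcal N|}$ cells. Let $\Omega$ be the union of the cells of mass at most $\eta$. Then $P(\Omega)\le2^{|\mathcal N|}\eta$.

Let $\mathcal E$ be the event that $|\widehat R(V)-R(V)|\le\eta/4$ whenever $\dim V\le2k$, and that at most $\varepsilon n$ training costs lie in $\Omega$. By the Vapnik–Chervonenkis and Hoeffding inequalities, we can choose $n_0(k,\rho)$ so that, for $n\ge n_0$,
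$$\mathbb P(\mathcal E^c)\le1/n,\qquad\eta\le\varepsilon,\qquad n\ge1/\rho.$$

*(ii) Reduction to $\mathcal G$.* On $\mathcal E$ we have $R(V_1)\le\rho_k+\eta/2$. If $V_1\notin\mathcal G$, then $s\ge1$ and the second round has a candidate $V'$ with $R(V')<R(V_1)-\eta$. In that case $R(\widehat V)\le R(V')+\eta/2\le\rho_k$.

If $V_1\in\mathcal G$, we use $R(\widehat V)\le R(V_1)$ and $\widehat R(V_1)\le\widehat R(W)$. In all cases,
$$
R(\widehat V)-\rho_k\le\mathbf 1_{\mathcal E^c}+\max_{V\in\mathcal G\cup\{W\}}\big\{(R-\widehat R)(V)-(R-\widehat R)(W)\big\}.
$$
Symmetrization gives
$$
\mathbb ER(\widehat V)-\rho_k\le\frac1n+\frac2n\,\mathbb E\max_{V\in\mathcal G\cup\{W\}}\sum_{i\in I(V)}\sigma_i . \tag{7}
$$

*(iii) Height of the net.* For $V\in\mathcal N$, put $I^+(V)=I(V)\cup\{i:c_i\in\Omega\}$. We claim that the intersections of nonempty collections of these sets form a family of height at most $h$.

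Let $A_0\supsetneq\dots\supsetneq A_j$ be a chain of such intersections. Let $Y_t$ be the intersection of all $V\in\mathcal N$ with $I^+(V)\supseteq A_t$. For $t<j$, choose $i\in A_t\setminus A_{t+1}$, and choose $V\in\mathcal N$ with $I^+(V)\supseteq A_{t+1}$ and $i\notin I^+(V)$.

The cell containing $c_i$ has mass greater than $\eta$ and lies in $[Y_t]\setminus[V]$. Hence $R(V+Y_t)<R(V)-\eta$. Since $V\in\mathcal G$ and $Y_{t+1}\subseteq Y_t\cap V$,
$$
\dim Y_t-\dim Y_{t+1}\ge\dim Y_t-\dim(Y_t\cap V)=\dim(V+Y_t)-\dim V\ge s+1 .
$$
As $\dim Y_0\le k$, we obtain $j\le h$.

*(iv) Chaining.* Work on $\mathcal E$ and put $r=2\rho n$. Each set $I(V)$ in (7) omits at most $r$ indices. By Lemma 10, their Hamming covering number at radius $u\le r$ is at most $(180r/u)^k$. For $u\ge r$, one ball suffices.

We have $[V]\cap[V']=[V\cap V']$. So on $\mathcal E$, the empirical and true masses of $[V]\triangle[V']$ differ by at most $\eta$ for $V,V'\in\mathcal G$. Thus each $I(V)$ with $V\in\mathcal G$ is within distance $3\varepsilon n$ of some $I^+(V')$ with $V'\in\mathcal N$.

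For $r/k^2\le u\le r$ we have $3\varepsilon n\le u/2$. Step (iii) and Lemma 10 then improve the covering number to $1+(360r/u)^h$. By (6), the conditional expectation of the maximum in (7) is at most
$$
C\int_0^{\sqrt r/k}\sqrt{k\log(180r/v^2)}\,dv+C\int_0^{\sqrt r}\sqrt{h\log(361r/v^2)}\,dv\le C\sqrt{hr}.
$$
Outside $\mathcal E$ the maximum is at most $n$. Substituting into (7) completes the proof. ∎

### A.4 Proofs for Subsection 3.4

**Proof of Theorem 7(a).** Put $\gamma=K/k-1$ and $\psi=\psi(K/k,T)$. Let $d=km$, and divide the unit vectors into $k$ groups of size $m$. For a unit vector $w$, the cost $\mathbf 1-2w$ has the unique optimizer $w$. The cost $\mathbf 1$ has the unique optimizer $0$.

Choose a hidden set $H$ by taking one uniform vector from each group, independently. Under $P_H$, the cost $\mathbf 1-2w$ has mass $(\mu+\nu)/n$ if $w\in H$ and mass $\mu/n$ otherwise. The remaining mass is on $\mathbf 1$. If $(m-1)\mu\le T$, then $\rho_k\le R(\operatorname{span}H)\le\rho$.

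Draw a subspace from the learner's output, and let $S$ be the set of unit vectors it contains. Then $\mathbb E|S|\le K$. Put $\pi=\mathbb E|S\cap H|/k$. Comparing with $\operatorname{span}H$ and averaging over $H$ gives
$$
\mathbb E[R(\widehat V)-\rho_k]\ge\frac kn\big(\nu(1-\pi)-\gamma\mu\big). \tag{8}
$$

*(i) The term $k/n$.* Take $\mu=0$, $\nu=1/2$ and $m=\lceil4K/k\rceil$. Each hidden vector is observed with probability at most $1/2$. Given the sample, an unobserved hidden vector is uniform in its group and independent of $S$. Hence $\pi\le1/2+K/(km)\le3/4$, and (8) is at least $k/(8n)$.

This settles the case $T<36$, where $\psi\le6$.

*(ii) The logarithmic term.* For $T\ge36$, set
$$
\beta=\max\Big\{\gamma,\frac6{\sqrt T}\Big\},\qquad e^\tau=\frac{\beta\sqrt T}{1+\beta}\ge3,
$$
$$
\nu=\frac\tau{4\log(1+4\beta)},\qquad\mu=\frac\nu{4\beta},\qquad m=\lceil4(1+\beta)e^\tau\rceil .
$$
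The inequalities $\log(1+4\beta)\ge\beta/(1+\beta)$ and $\tau\le e^\tau$ give $(m-1)\mu\le T/4$. Also, $\mu+\nu=(1+4\beta)\mu\le(m-1)\mu$. The assigned masses therefore sum to at most $\rho/2$, and $P_H$ is a valid distribution with $\rho_k\le\rho$.

For any two hidden sets,
$$
\mathrm{KL}\big(P_H^{\otimes n}\,\|\,P_{H'}^{\otimes n}\big)\le k\nu\log(1+\nu/\mu)=k\tau/4 .
$$
By convexity and data processing, the mutual information between $H$ and $S$ is at most $k\tau/4$.

For a fixed set $S$ with $s_j$ vectors in group $j$, and an independent $H$,
$$
\mathbb Ee^{\tau|S\cap H|}=\prod_{j=1}^k\Big(1+(e^\tau-1)\frac{s_j}m\Big)\le\exp\big(e^\tau|S|/m\big).
$$
Apply the Donsker–Varadhan inequality $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^\varphi$. Here $Q$ is the joint law of $(H,S)$, $Q_0$ is the product of its marginals, and $\varphi=\tau|S\cap H|-e^\tau|S|/m$. This gives
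$$
\tau k\pi\le\frac{k\tau}4+\frac{e^\tau K}m\le\frac{k\tau}4+\frac k4 .
$$
Since $\tau\ge1$, we get $\pi\le1/2$. As $\gamma\mu\le\nu/4$, the right side of (8) is at least
$$
\frac{k\nu}{4n}\ge\frac k{64n}\cdot\frac\tau{\log(1+\beta)} .
$$

It remains to compare this with $\psi$. If $\beta=\gamma$, then $1+\gamma\sqrt T\le2(1+\beta)e^\tau$, so $\psi\le1+2\tau/\log(1+\beta)$. Otherwise, Bernoulli's inequality gives $\psi\le\sqrt T=6/\beta\le6\tau/\log(1+\beta)$.

The better of constructions (i) and (ii) therefore has average excess at least $\Psi/C$. Some hidden set attains at least this average. ∎

**Proof of Theorem 7(b).** Put $q=K-k+1$, so that $h=\lfloor k/q\rfloor\ge1$. Take the construction from part (a) with both $k$ and $K$ replaced by $h$. Replace each coordinate by a block of $q$ coordinates, and add a common core of $k-hq$ coordinates. The cost associated with a block is $0$ on that block and on the core, and $1$ elsewhere. Its subspace $F(c)$ is the coordinate subspace of the block and the core.

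Covering $j\ge1$ of these costs requires exactly $k+(j-h)q$ dimensions. Thus the $h$ hidden costs are covered in dimension $k$, while any $h+1$ block costs require dimension $K+1$.

Let $S$ be the set of block costs covered by the learner's output. Then $|S|\le h$, and the proof of part (a) applies unchanged. It gives expected excess at least
$$
\frac h{Cn}\Big(1+\sqrt{\rho n/h}\Big)\ge\frac1C\sqrt{\frac{\rho h}n}.\qquad∎
$$
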